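\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ssq}{S$^2$}

\title{One Scale at a Time: A Short Proof of the\\ Query Complexity Bound for \ssq}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \ssq{} algorithm of Dasarathy, Nowak and Zhu learns a binary labeling of a graph by repeatedly bisecting a shortest path between oppositely labeled vertices. Their main theorem bounds its query complexity in terms of the size, balance and clustering of the cut. We give a short, self-contained proof of this theorem that never follows a binary search to its end. We fix a scale $r$ and count the queries, over the whole execution, that bisect a path with length in $(r,2r]$. A cut edge must be found between any two of them. This one observation yields both the boundary term and the clustering term of the theorem, and in fact a slightly stronger bound.
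\end{abstract}

\section{Introduction}

In active learning on a graph, the graph is known, each vertex carries a hidden binary label, and the learner pays for each label it asks to see. The aim is to find all edges whose ends disagree. Dasarathy, Nowak and Zhu~\cite{DNZ} proposed the \emph{shortest shortest path} algorithm \ssq{} for this task. Their main theorem~\cite[Theorem~1]{DNZ} shows that it needs few queries when these edges lie close to one another. This note makes two contributions.

\begin{itemize}
\item {\bf A simpler proof.} All bisection queries are counted by one pigeonhole argument (Lemma~\ref{lem.scale}), which compares just two steps of the algorithm. It needs no recurrence for path lengths, no bound on the duration of a search, and no division of the execution into runs.
\item {\bf A sharper bound from the same argument.} The proof saves one query per boundary vertex. It also accounts for clustering at every scale, where the original statement uses a single scale $\kappa$.
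\end{itemize}

\subsection{Related Work}

Afshani et al.~\cite{AFS} combined random sampling with binary search along paths to find an unknown cut. The algorithm, the complexity parameters and the theorem considered here are due to~\cite{DNZ}.

The proof in~\cite{DNZ} is chronological. It first bounds the length of a binary search whose path may change from step to step, by an iterated halving estimate and a separate check of short paths. It then cuts the execution into runs, bounds their number, and separates one long run per cut component from the short runs. A further lemma, on uniformly random vertex sets, handles the random queries. En Gad et al.~\cite{EGAO} give a condensed version of this scheme for weighted graphs. They retain the binary search lemma and the two kinds of run, and refer to~\cite{DNZ} for the random queries. Their bound has an extra factor of two on the bisection terms. Chien, Zhou and Li~\cite{CZL} extend the theorem to hypergraphs and to several classes.

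We keep three elementary ingredients of~\cite{DNZ}: one half of a bisected path has oppositely labeled ends; a known cut edge close to an unknown one gives a short path to bisect (see also \cite[Lemma~1]{EGAO}); and a union bound controls the random queries. What changes is the count, which makes the binary search lemma and the runs unnecessary. Grouping by dyadic scale is a standard device, and sums of component counts of threshold graphs are familiar from work on minimum spanning trees~\cite{CRT}. We are not aware of an earlier use of these devices for \ssq{}. The proof below relies on none of the cited results.

\section{Preliminaries and Problem Setup}

Let $G=(V,E)$ be an undirected graph on $n$ vertices, and let $f:V\to\{-1,+1\}$. A query at $v$ returns $f(v)$; as in \cite[Theorem~1]{DNZ}, the answers are noiseless. The \emph{cut set} $C$ consists of the edges $\{x,y\}$ with $f(x)\ne f(y)$, and its \emph{boundary} $\partial C$ is the set of their ends. We assume $C\neq\emptyset$, since otherwise there is nothing to find. For $D\subseteq E$, we write $G-D$ for $G$ with the edges of $D$ deleted. The length of a path is its number of edges.

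\section{The \ssq{} Algorithm}

Let $L_t$ be the set of vertices queried before step $t$, so that $L_1=\emptyset$. Let $D_t$ be the set of cut edges with both ends in $L_t$. These are the edges that the algorithm has found and deleted. A \emph{candidate} at step $t$ is a path in $G-D_t$ whose ends lie in $L_t$ and have opposite labels. Let $\ell_t$ be the least length of a candidate, or $\infty$ if there is none. Step $t$ of \ssq{} is one of the following.

\begin{itemize}
\item {\bf Random query.} If $\ell_t=\infty$, query a uniformly random vertex of $V\setminus L_t$.
\item {\bf Bisection.} Otherwise, take a shortest candidate and query a vertex that splits it into paths of lengths $\lfloor \ell_t/2\rfloor$ and $\lceil \ell_t/2\rceil$. Ties are broken arbitrarily.
\end{itemize}

Every candidate contains an edge of $C\setminus D_t$. Such an edge has an end outside $L_t$, so $\ell_t\ge2$. A shortest candidate has no interior vertex in $L_t$, since such a vertex would give a shorter one. Thus every step queries a new vertex.

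The algorithm stops when it has used an integer number \textsc{budget} of queries, or has queried every vertex. It has \emph{recovered} $C$ once $D_t=C$, that is, once $\partial C\subseteq L_t$.

\section{Analysis}

\subsection{Complexity of the Labeling}

Besides $|\partial C|$, the bound uses the following parameters from~\cite{DNZ}.

{\bf 1. Balancedness.} Let $V_1,\dots,V_k$ be the vertex sets of the connected components of $G-C$, and put $\beta=\min_i|V_i|/n$. The labeling is constant on each $V_i$, and $k\le1/\beta$.

{\bf 2. Cut components.} The set of edges between $V_i$ and $V_j$, for $i<j$, is called a \emph{cut component} if it is nonempty. Let $m$ be the number of cut components.

{\bf 3. Clustering.} Let $d$ denote distance in $G-C$. For cut edges $e=\{x,y\}$ and $e'=\{x',y'\}$, written so that $f(x)=f(x')$, put
\[
\delta(e,e')=d(x,x')+1+d(y',y).
\]
Let $H_r$ be the graph with vertex set $C$ in which distinct $e,e'$ are adjacent when $\delta(e,e')\le r$. Let $h(r)$ be its number of connected components. Increasing $r$ only adds edges, so $h$ is nonincreasing.

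\begin{definition}
The cut set, and each of its cut components, is \emph{$\kappa$-clustered} if $h(\kappa)=m$.
\end{definition}

\subsection{The Query Complexity of \ssq{}}

\begin{theorem}\label{thm.main}
Let $f$ have balancedness $\beta$, and let its cut set $C$ have $m$ cut components and be $\kappa$-clustered, where $1\le\kappa\le n$. Let $\epsilon>0$. If \textsc{budget} is at least
\begin{equation}\label{eq.main}
\frac{\log(1/(\beta\epsilon))}{\log(1/(1-\beta))}
+m\bigl(\lceil\log_2n\rceil-\lceil\log_2\kappa\rceil\bigr)
+|\partial C|\,\lceil\log_2\kappa\rceil ,
\end{equation}
then \ssq{} recovers $C$ with probability at least $1-\epsilon$.
\end{theorem}

Three remarks relate this statement to the original. The proof does not use them.

{\bf 1.} The budget in \cite[Theorem~1]{DNZ} is \eqref{eq.main} plus $|\partial C|$, so that theorem follows. We do not revisit its applications in~\cite{DNZ} to noisy labels and nonparametric classification.

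{\bf 2.} The condition $\kappa\le n$ is implicit in~\cite{DNZ}, and it excludes no graph or labeling. Indeed, $\delta(e,e')$ is finite exactly when $e$ and $e'$ lie in the same cut component, and it is then the length of a path in $G$. So every cut set is $n$-clustered. If $m\le|\partial C|$, the bound is nondecreasing in $\kappa$, and the case $\kappa>n$ follows from the case $\kappa=n$. If $m>|\partial C|$, as for $K_{3,3}$ labeled by its two sides, the original bound tends to $-\infty$ as $\kappa\to\infty$, so some such condition is necessary.

{\bf 3.} The proof shows that the last two terms of \eqref{eq.main} can be replaced by
\[
\sum_{j=0}^{\lceil\log_2n\rceil-1}\min\{|\partial C|,\,h(2^j)\}.
\]
For example, if $h(4)\le2$, this is at most $2|\partial C|+2\lceil\log_2n\rceil$, however large $\kappa$ has to be. Since $h(r)\le|C|$, it also shows that $|\partial C|$ in \eqref{eq.main} can be replaced by $\min\{|\partial C|,|C|\}$, a refinement due to~\cite{CZL}.

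\begin{proof}[Proof of Theorem~\ref{thm.main}]
We may assume $\epsilon<1$. The budget affects only when \ssq{} stops, so let it run until $D_t=C$. We count the queries of each kind.

\medskip
\noindent\emph{Random queries.}
Let $q$ be the first term of \eqref{eq.main}, rounded up. While $V_i$ contains no queried vertex, each random query lands in $V_i$ with probability $|V_i|/(n-|L_t|)\ge\beta$, conditionally on the past. Hence the probability that a $q$th random query is made and still leaves some $V_i$ with no queried vertex is at most
\[
k(1-\beta)^q\le(1-\beta)^q/\beta\le\epsilon .
\]
Once $L_t$ meets every $V_i$, no further random query is made: any edge of $C\setminus D_t$ extends to a candidate, by joining each of its ends to $L_t$ within $G-C$. So with probability at least $1-\epsilon$ there are at most $q$ random queries.

\medskip
\noindent\emph{Bisections.}
These are counted one scale at a time.

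\begin{lemma}\label{lem.scale}
For every integer $r\ge1$, at most $\min\{|\partial C|,\,h(r)\}$ steps $t$ satisfy $r<\ell_t\le2r$.
\end{lemma}

\begin{proof}
Let $s<t$ be two such steps. The query at step $s$ splits a candidate into two paths of length at most $r$, and one of them has oppositely labeled ends, both in $L_t$. This path lies in $G-D_s$. It does not lie in $G-D_t$, because $\ell_t>r$. Hence $D_s\subsetneq D_t$. Also, $D_t\ne C$ whenever a candidate exists. So over the steps in question,
\begin{center}
\emph{the sets $D_t$ form a strictly increasing chain of proper subsets of $C$.}
\end{center}

The set $D_t$ grows only when a vertex of $\partial C$ is queried. Along the chain, $|L_t\cap\partial C|$ therefore takes distinct values in $\{0,\dots,|\partial C|-1\}$. This gives the first bound.

Each $D_t$ in the chain is a union of components of $H_r$. Otherwise some $\{x,y\}\in D_t$ is adjacent in $H_r$ to some $\{x',y'\}\notin D_t$, say with $f(x)=f(x')$. Go from $x$ to $x'$ by a shortest path in $G-C$, cross to $y'$, and go to $y$ by a shortest path in $G-C$. This is a candidate of length at most $r$, contradicting $\ell_t>r$. Along the chain, the number of components of $H_r$ contained in $D_t$ therefore takes distinct values in $\{0,\dots,h(r)-1\}$. This gives the second bound.
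\end{proof}

Put $a=\lceil\log_2\kappa\rceil$ and $b=\lceil\log_2n\rceil$, so that $0\le a\le b$. Every bisection has $2\le\ell_t\le n$, and so $2^j<\ell_t\le2^{j+1}$ for some $j\in\{0,\dots,b-1\}$. By Lemma~\ref{lem.scale}, each $j<a$ accounts for at most $|\partial C|$ bisections, and each $j\ge a$ for at most $h(2^j)\le h(\kappa)=m$.

Thus, with probability at least $1-\epsilon$, the cut set is recovered within $q+m(b-a)+|\partial C|\,a$ queries. This number is \eqref{eq.main} rounded up, so it does not exceed the integer \textsc{budget}.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AFS}
P.~Afshani, E.~Chiniforooshan, R.~Dorrigiv, A.~Farzan, M.~Mirzazadeh, N.~Simjour and H.~Zarrabi-Zadeh.
On the complexity of finding an unknown cut via vertex queries.
In \emph{Computing and Combinatorics (COCOON)}, 2007.

\bibitem{CRT}
B.~Chazelle, R.~Rubinfeld and L.~Trevisan.
Approximating the minimum spanning tree weight in sublinear time.
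\emph{SIAM Journal on Computing} 34(6):1370--1379, 2005.

\bibitem{CZL}
I~Chien, H.~Zhou and P.~Li.
$HS^2$: Active learning over hypergraphs.
arXiv:1811.11549, 2018.

\bibitem{DNZ}
G.~Dasarathy, R.~Nowak and X.~Zhu.
\ssq: An efficient graph based active learning algorithm with application to nonparametric classification.
In \emph{Conference on Learning Theory}, PMLR 40:503--522, 2015.
Theorem numbers refer to arXiv:1506.08760.

\bibitem{EGAO}
E.~En Gad, A.~Gadde, A.~S.~Avestimehr and A.~Ortega.
Active learning on weighted graphs using adaptive and non-adaptive approaches.
arXiv:1605.05710, 2016.

\end{thebibliography}

\end{document}
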